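# Fast Rates for the Sample Average Approximation in Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Monte-Carlo samples the sample average approximation needs in order to solve assortment optimization under a random utility model. With $N$ products and $K$ samples, the general theory bounds the error by $\sqrt{N/K}$. We prove that the typical error is of order $N/K$. For every random utility model and every constraint on assortments, the expected gap between in-sample and out-of-sample revenue is at most $9N/(\sigma K)$ when averaged over any cube of revenue vectors with side $\sigma$. For an arbitrary fixed revenue vector, we bound the gap by a Gaussian problem with one noise variable per product. The rate $\min\{1,\sqrt{N/K},N/(\sigma K)\}$ is tight up to absolute constants. The sample average approximation incurs it under the multinomial logit model, and no sample-based method improves on it across all random utility models. These results answer a question of Khalid and Sturt.

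## 1. Introduction

When an objective is an expectation that can be simulated but not computed, a standard remedy is to draw samples and optimize their average. This method is the sample average approximation (SAA). Its one parameter, the number of samples, determines both the accuracy of the answer and the size of the problem to be solved.

Khalid and Sturt (2025) make the case for the SAA as a general method for assortment optimization under random utility models. Each sample of the utility vector gives a ranking of the products, and they develop integer programming algorithms that scale to many rankings. The reach of such algorithms depends on how many rankings are needed. For $N$ products and accuracy $\varepsilon$, the theory of stochastic discrete optimization asks for order $N/\varepsilon^2$ samples. The first open question of Khalid and Sturt is whether assortment optimization converges faster than the general theory predicts. They note that this is unknown even for independent Gumbel utilities.

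We answer this question in terms of expected revenue loss. For adversarial revenues the answer is no, even for Gumbel utilities. For most revenue vectors the answer is yes, under every random utility model and every constraint: order $N/\varepsilon$ samples suffice.

The reason is specific to rational choice. Replacing one sample may change the optimal assortment in many products, but a customer is affected only if she buys a product that is added or removed. Such a product is nearly dispensable in the sampled problem. A product is nearly dispensable only when its revenue lies in an interval whose length is inversely proportional to its sales. The sales therefore cancel, and each product accounts for a bounded expected number of affected customers, however many are sampled.

### 1.1. Related Literature

The SAA for finite decision sets was analyzed by Kleywegt et al. (2002), and its optimistic bias by Mak et al. (1999). Farias et al. (2010) and Chierichetti et al. (2021) use sampling to approximate a choice model by few rankings, with quadratic dependence on $1/\varepsilon$. Bertsimas and Mišić (2019), Zhang et al. (2024), and Khalid and Sturt (2025) give algorithms for the sampled problem. To our knowledge, the square-root bound was the best guarantee holding uniformly over random utility models.

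Faster statistical rates are known under margin or growth assumptions (Tsybakov 2004, Massart and Nédélec 2006, Hu et al. 2022, Nguyen et al. 2026). Yang and Yuan (2026) relate fast rates in linear stochastic optimization to the geometry of a known feasible set. In our problem the revenue vector is known, the set of attainable sales vectors is estimated, and nothing is assumed about its geometry.

Averaging over a small neighborhood of an arbitrary instance is the viewpoint of smoothed analysis (Spielman and Teng 2004). Our main proof builds on two known techniques:

- the isolation argument, which varies one coefficient at a time (Mulmuley et al. 1987, Kalai and Vempala 2005, Beier and Vöcking 2006; see also Friedlander 2026);
- the link between generalization and replacing one sample (Bousquet and Elisseeff 2002, Shalev-Shwartz et al. 2010).

The usual isolation argument bounds the probability that a solution changes at all. We instead weight each product by its sales, which makes the bound linear in $N$ with no lower bound on market shares. We also borrow offset processes from Liang et al. (2015) and the exchangeable-pair approach to concentration from Chatterjee (2007).

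### 1.2. Contributions

Revenues are scaled to lie in $[0,1]$. All upper bounds, apart from the logit corollary, hold for arbitrary utility distributions and arbitrary constraints.

1. **A fast rate (Theorem 1).** The expected gap is at most $9N/(\sigma K)$ on average over any cube of revenue vectors with side $\sigma$. With truncated Gaussian revenues and assortments of at most $B$ products, it is $O(B\sqrt{\log N}/(\sigma K))$.

2. **Approximate solutions and tail bounds (Theorem 2).** The rate extends to every nearly optimal solution of the SAA. At confidence $1-\delta$, the additional error is $O(\sqrt{\log(2/\delta)/K})$, which does not depend on $N$.

3. **Every revenue vector (Theorem 3).** With no averaging over revenues, the gap is bounded by a Gaussian perturbation of the true problem with only $N$ noise variables. This gives an explicit bound for every unconstrained multinomial logit instance.

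4. **Matching lower bounds (Theorems 4 and 5).** The dependence on $N$, $K$, and $\sigma$ is optimal up to absolute constants.

Section 2 sets up the problem. Section 3 proves the fast rate, Section 4 treats fixed revenues, and Section 5 gives the lower bounds. Section 6 concludes. Proofs not given in the text are in the appendices.

## 2. Preliminaries

### 2.1. Problem Setting

The products are $[N]=\{1,\dots,N\}$, and $0$ is the no-purchase option. The feasible assortments form a nonempty family $\mathscr S$ of subsets of $[N]$. A customer has utilities $U=(U_0,\dots,U_N)$, which are distinct almost surely and otherwise have an arbitrary joint distribution. When offered $S$, she chooses
$$c(S,U)=\arg\max_{i\in S\cup\{0\}}U_i .$$
The firm earns $f(S,U)=r_{c(S,U)}$, where $r\in[0,1]^N$ and $r_0=0$. Define
$$p_i(S)=\mathbb P(c(S,U)=i),\qquad J(S)=\sum_{i\in S}r_ip_i(S),\qquad v^*=\max_{S\in\mathscr S}J(S),$$
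and let $S^*$ attain $v^*$. Note that $p_i(T)\le p_i(S)$ whenever $i\in S\subseteq T$.

The multinomial logit (MNL) model has weights $w_i>0$ and $w_0=1$. Its rankings are generated by drawing alternatives without replacement, with probabilities proportional to the weights. Thus $p_i(S)=w_i/(1+w(S))$ for $i\in S$, where $w(S)=\sum_{j\in S}w_j$. It follows that
$$(1+w(S))(J(S)-v^*)=\sum_{i\in S}w_i(r_i-v^*)-v^*,$$
and the maximum of this expression over feasible $S$ is zero. Without constraints, we may therefore take $S^*=\{i:r_i>v^*\}$ (Talluri and van Ryzin 2004), and
$$v^*=\sum_{i\in[N]}w_i(r_i-v^*)_+,\qquad v^*-J(S)=\sum_{i\in S\triangle S^*}\frac{w_i|r_i-v^*|}{1+w(S)} .\tag{1}$$

### 2.2. Sample Average Approximation

Let $U^1,\dots,U^K$ be independent copies of $U$. Let $\hat p_i$ and $\hat J$ be the empirical versions of $p_i$ and $J$. The SAA has value $\hat v=\max_{S\in\mathscr S}\hat J(S)$ and solution $\hat S$, where ties are broken by any measurable rule. We study the *gap*
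$$G=\hat v-J(\hat S).$$
For fixed $r$ we have $\mathbb E\hat v\ge\mathbb E\hat J(S^*)=v^*$. Hence
$$\mathbb EG=(\mathbb E\hat v-v^*)+\mathbb E[v^*-J(\hat S)]$$
is a sum of two nonnegative terms, the *bias* and the *regret*. A bound on $\mathbb EG$ bounds both. The classical estimate, from Hoeffding's lemma, is
$$\mathbb EG\le\sqrt{\log|\mathscr S|/(2K)}\le\sqrt{N/K}.\tag{2}$$

### 2.3. Revealed Preference

Rationality enters through the following elementary fact, which also underlies min-wise hashing (Broder 1997).

**Lemma 1.** *We have $c(S,U)\ne c(T,U)$ if and only if $c(S\cup T,U)\in S\triangle T$. In that case, $c(S,U)\in S\setminus T$ or $c(T,U)\in T\setminus S$.*

*Proof.* Let $j=c(S\cup T,U)$. If $j\in(S\cap T)\cup\{0\}$, both choices equal $j$. If $j\in S\setminus T$, then $c(S,U)=j\ne c(T,U)$. The case $j\in T\setminus S$ is symmetric. ∎

## 3. The Fast Rate

### 3.1. Main Result

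We make "most revenue vectors" precise by drawing $r$ at random. Write $r_{-i}$ for the revenues other than $r_i$.

**Assumption 1.** *The vector $r\in[0,1]^N$ is independent of the utilities. There are constants $\alpha,\beta\ge0$ such that, for each $i$ and conditionally on $r_{-i}$, the revenue $r_i$ has a density $\rho_i$ with*
$$\rho_i(x)\le\alpha+\beta\,\mathbb P(r_i\ge x\mid r_{-i})\quad\text{for all }x.$$

The firm knows $r$ and adds no noise of its own. The quantities $J$, $v^*$, and $\hat S$ are all evaluated at the realized $r$. Independence is natural when $r_i$ is a margin, equal to a posted price minus a unit cost that customers do not see.

Let $B=\max_{S\in\mathscr S}|S|$. Let $H$ be the logarithm of the number of pairs $(S,A)$ with $A\subseteq S\in\mathscr S$. Then
$$H\le\min\{N\log3,\;B\log(2N+1)\}.$$

**Theorem 1.** *Under Assumption 1, every random utility model and every family $\mathscr S$ satisfy*
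$$\mathbb EG\le\frac{5\alpha N+5\beta B+3H}{K}.$$

A *$\sigma$-cube* is a product of $N$ subintervals of $[0,1]$, each of length $\sigma>0$.

**Corollary 1.**

*(a) If $r$ is uniform on a $\sigma$-cube, then $\mathbb EG\le 9N/(\sigma K)$.*

*(b) Let $N\ge2$, $B\ge1$, and $z=\sqrt{2\log N}$. Let $r_i=\bar r_i+\sigma g_i$, where the $g_i$ are independent standard normal variables conditioned on $|g_i|\le z$, and suppose $[\bar r_i-\sigma z,\bar r_i+\sigma z]\subseteq[0,1]$. Then $\mathbb EG\le19B\sqrt{\log N}/(\sigma K)$.*

Part (a) is the case $\alpha=1/\sigma$, $\beta=0$. Part (b) is verified in Appendix A.

By Markov's inequality, part (a) gives $\mathbb E[G\mid r]\le9N/(\delta\sigma K)$ outside a $\delta$-fraction of any $\sigma$-cube. When $\varepsilon\ll\sigma/N$, finding an $\varepsilon$-optimal assortment thus typically takes fewer samples than the order $1/\varepsilon^2$ needed to evaluate one assortment to accuracy $\varepsilon$.

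### 3.2. Proof of Theorem 1

We work in slightly greater generality so that the argument can be reused. Fix $\gamma\in\{0,\tfrac12\}$ and define
$$W(S)=K\big(\hat J(S)-\gamma J(S)\big).$$
Let $\tilde S$ be a measurable choice of maximizer of $W$ over $\mathscr S$, with $\tilde S=\hat S$ when $\gamma=0$. The set of *marginal* products is
$$\mathcal M=\{i\in\tilde S:\ W(T)\ge W(\tilde S)-2\text{ for some }T\in\mathscr S\text{ with }i\notin T\}.$$
Their sampled and expected sales are
$$\hat m=K\sum_{i\in\mathcal M}\hat p_i(\tilde S),\qquad m=K\sum_{i\in\mathcal M}p_i(\tilde S).$$

#### Step 1: Only sales of marginal products cause overfitting

Let $F$ be a bounded measurable function of $(r,U^1,\dots,U^K)$ that changes by at most one when a sample is replaced. For $\lambda\ge0$, define the tilted expectation $\mathbb E_\lambda X=\mathbb E[Xe^{\lambda F}]/\mathbb E[e^{\lambda F}]$. Theorem 1 needs only $\lambda=0$.

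**Lemma 2.** $\;\mathbb E_\lambda\big[K(\hat J(\tilde S)-J(\tilde S))\big]\le\mathbb E_\lambda[\hat m+m]+\lambda K.$

*Proof.* Fix $k$ and let $U'$ be a fresh copy of $U$. A prime on any other quantity means that it is computed with $U^k$ replaced by $U'$. Since $|W(S)-W'(S)|\le1$ for all $S$,
$$W(\tilde S')\ge W'(\tilde S')-1\ge W'(\tilde S)-1\ge W(\tilde S)-2 .$$
Hence $\tilde S\setminus\tilde S'\subseteq\mathcal M$. By symmetry, $\tilde S'\setminus\tilde S\subseteq\mathcal M'$.

Put $a=e^{\lambda F}$, $b=e^{\lambda F'}$, $x=f(\tilde S,U^k)$, and $y=f(\tilde S',U^k)$. Exchanging $U^k$ and $U'$ preserves the joint distribution, so
$$\mathbb E[aJ(\tilde S)]=\mathbb E[af(\tilde S,U')]=\mathbb E[by].$$
Because $x,y\in[0,1]$,
$$ax-by\le(a-b)_++\min\{a,b\}\,\mathbb I\{x\ne y\}.$$
We have $(a-b)_+\le a(1-e^{-\lambda})\le\lambda a$. Lemma 1 and the two inclusions above now give
$$ax-by\le\lambda a+a\,\mathbb I\{c(\tilde S,U^k)\in\mathcal M\}+b\,\mathbb I\{c(\tilde S',U^k)\in\mathcal M'\}.$$
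By the same exchange, the last term has expectation $\mathbb E[a\,\mathbb I\{c(\tilde S,U')\in\mathcal M\}]=\mathbb E[am]/K$. Take expectations, sum over $k$, and divide by $\mathbb Ea$. ∎

#### Step 2: Marginal products have few sales

As a function of $r_i$, the value $W(S)$ is affine with slope
$$s_i(S)=K(\hat p_i(S)-\gamma p_i(S)),$$
which is zero when $i\notin S$. Define
$$L=\sum_{i\in\mathcal M}s_i(\tilde S)=\hat m-\gamma m.$$

**Lemma 3.** *Fix the samples, a product $i$, and $r_{-i}$, and let $x=r_i$ vary. There is a set $\mathcal I\subseteq[0,1]$ with the following properties.*

*(i) For every density $\rho$ on $[0,1]$,*
$$\int s_i(\tilde S)\,\mathbb I\{i\in\mathcal M\}\,\rho(x)\,dx\le2\sup_{x\in\mathcal I}\rho(x),$$
*where an empty supremum is zero.*

*(ii) If $x\in\mathcal I$, then $i\in\tilde S$ whenever $r_i>x$.*

*Proof.* If $i$ belongs to all feasible assortments or to none, it is never marginal, and we take $\mathcal I=\emptyset$. Otherwise, let
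$$u=\max_{S\in\mathscr S:\,i\notin S}W(S),\qquad h(x)=\max_{S\in\mathscr S:\,i\in S}W(S).$$
The number $u$ does not depend on $x$, and $h$ is convex and piecewise linear. Let $\mathcal I$ consist of the points at which $h$ is differentiable, $h'(x)>0$, and $u\le h(x)\le u+2$.

If $i\in\mathcal M$, then $\tilde S$ attains $h(x)$ and $u\le h(x)\le u+2$. If also $h$ is differentiable at $x$, then $s_i(\tilde S)=h'(x)$. So, apart from finitely many $x$,
$$s_i(\tilde S)\,\mathbb I\{i\in\mathcal M\}\le h'(x)\,\mathbb I\{x\in\mathcal I\}.$$
By convexity, $h$ is increasing to the right of any point of $\mathcal I$. On $\mathcal I$ its values lie in an interval of length two. Thus $\int_{\mathcal I}h'\le2$, which proves (i).

For $x\in\mathcal I$ and $y>x$, convexity gives $h(y)>h(x)\ge u$. This proves (ii). ∎

Under Assumption 1, part (ii) implies
$$\sup_{x\in\mathcal I}\rho_i(x)\le\alpha+\beta\,\mathbb P(i\in\tilde S\mid r_{-i},U^1,\dots,U^K).$$
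Apply part (i), take expectations, and sum over $i$. The result is
$$\mathbb EL\le2(\alpha N+\beta B).\tag{3}$$

#### Step 3: Sampled sales control expected sales

Define
$$Y=K\max_{A\subseteq S\in\mathscr S}\ \sum_{i\in A}\Big(\tfrac34p_i(S)-\hat p_i(S)\Big).$$
For each pair $(S,A)$, the count $X=K\sum_{i\in A}\hat p_i(S)$ is binomial. Therefore
$$\mathbb Ee^{-X/2}\le\exp\big(-(1-e^{-1/2})\mathbb EX\big)\le\exp\big(-\tfrac38\mathbb EX\big).$$
Summing over the pairs and using Jensen's inequality gives
$$\mathbb Ee^{Y/2}\le e^H,\qquad\mathbb EY\le2H.\tag{4}$$
The pair $(\tilde S,\mathcal M)$ is among those in the maximum, so
$$\tfrac34m\le\hat m+Y.\tag{5}$$

Now take $\gamma=0$, so that $L=\hat m$. Lemma 2 with $\lambda=0$, followed by (5), (3), and (4), yields
$$K\,\mathbb EG\le\mathbb E[\hat m+m]\le\tfrac73\mathbb EL+\tfrac43\mathbb EY\le\tfrac{14}3(\alpha N+\beta B)+\tfrac83H .$$
This proves Theorem 1. ∎

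### 3.3. Approximate Solutions and Tail Bounds

Integer programs are usually solved only to a tolerance, so it is useful to control all assortments at once. Define
$$\Gamma=\max_{S\in\mathscr S}\Big\{\hat J(S)-J(S)-\tfrac12\big(v^*-J(S)\big)\Big\}.$$
Rearranging this definition shows that every $S\in\mathscr S$ satisfies
$$\hat v-J(S)\le2\big(\hat v-\hat J(S)\big)+2\Gamma+(v^*-\hat v).\tag{6}$$
Since $\mathbb E[\hat v\mid r]\ge v^*$, we obtain
$$\mathbb E[G\mid r]\le2\,\mathbb E[\Gamma\mid r].\tag{7}$$
More generally, solving the SAA to tolerance $\eta$ adds at most $2\eta$ to this bound.

**Theorem 2.** *Let $r$ be uniform on a $\sigma$-cube. Then $\mathbb E\Gamma\le28N/(\sigma K)$, and for all $t\ge0$,*
$$\mathbb P\Big(\Gamma>\frac{28N}{\sigma K}+t\Big)\le e^{-Kt^2/82}.$$
*The same tail bound holds for $\mathbb E[\Gamma\mid r]$ in place of $\Gamma$.*

**Corollary 2.** *Let $r$ be uniform on a $\sigma$-cube and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $S\in\mathscr S$ satisfies*
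$$\max\{v^*,\hat v\}-J(S)\le2\big(\hat v-\hat J(S)\big)+\frac{56N}{\sigma K}+20\sqrt{\frac{\log(2/\delta)}K}.$$
*Moreover, for all $r$ outside a $\delta$-fraction of the cube,*
$$\mathbb E[G\mid r]\le\frac{56N}{\sigma K}+19\sqrt{\frac{\log(1/\delta)}K}.$$

The proofs are in Appendix B. The square-root terms are of the same order as the error in estimating a single mean. The number of products appears only in the fast term.

In particular, slow instances are exponentially rare. If $K\ge N/(\sigma\eta)^2$, then the expected gap exceeds $75\eta\sqrt{N/K}$ on at most an $e^{-\eta^2N}$ fraction of the cube.

## 4. Fixed Revenues

We now drop Assumption 1 and fix any $r\in[0,1]^N$. The sampled distribution lives on $(N+1)!$ rankings, but its effect on the optimization problem is bounded by that of $N$ independent noise variables.

Fix a reference set $S_0\subseteq[N]$, and define
$$a_i(S)=\sqrt{p_i(S\cup\{i\})}\;\mathbb I\{i\in S\triangle S_0\}.$$
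For independent standard normal variables $g_1,\dots,g_N$, let
$$\mathcal G(\tau)=\mathbb E\max_{S\in\mathscr S}\Big\{J(S)+\tau\sum_{i=1}^Ng_ia_i(S)\Big\}-v^*.$$

**Theorem 3.** *For every random utility model, family $\mathscr S$, revenue vector $r$, and reference set $S_0$,*
$$\mathbb EG\le2\,\mathbb E\Gamma\le\mathcal G\big(8/\sqrt K\big)+\frac{5N}K .$$

The proof is in Appendix C. To interpret the bound, take $S_0=\emptyset$. The perturbed objective is then
$$\sum_{i\in S:\,p_i(S)>0}p_i(S)\Big(r_i+\frac{8g_i}{\sqrt{Kp_i(S)}}\Big).$$
So the SAA does about as well as a firm that knows all choice probabilities exactly, but knows each revenue only to the precision of an average over that product's buyers. The bound depends on the utility distribution only through its choice probabilities.

Taking $S_0=S^*$ gives an explicit bound for the Gumbel case raised by Khalid and Sturt.

**Corollary 3.** *Consider an unconstrained MNL model, and let $\Delta_i=|r_i-v^*|$. Then, with $1/0=\infty$,*
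$$\mathbb EG\le\sum_{i=1}^N\min\Big\{4\sqrt{\frac{w_i}K},\ \frac8{K\Delta_i}\Big\}+\frac{5N}K .$$

*Proof.* For $i\in S\triangle S^*$ we have $a_i(S)^2\le w_i/(1+w(S))\le w_i$. By (1), $v^*-J(S)\ge\sum_i\Delta_ia_i(S)^2$. Therefore
$$\mathcal G(\tau)\le\sum_i\mathbb E\max_{0\le a\le\sqrt{w_i}}\big(\tau g_ia-\Delta_ia^2\big)\le\sum_i\min\Big\{\tau\sqrt{\frac{w_i}{2\pi}},\ \frac{\tau^2}{8\Delta_i}\Big\}.$$
Set $\tau=8/\sqrt K$ and apply Theorem 3. ∎

For example, take weights of order $1/N$ and revenues $r_i=i/N$. The expected gap is then $O(N\log N/K+1/\sqrt{NK})$ for $N\ge2$.

**Remark 1.** The proofs of Theorems 1–3 use three properties of the reward. It lies in $[0,1]$, it depends on $S$ only through the chosen alternative, and its derivative in $r_i$ is the indicator that $i$ is chosen. The theorems therefore also hold when choosing $i$ earns $r_i+e_i$, provided rewards stay in $[0,1]$. Here $(e_0,\dots,e_N)$ may be arbitrarily correlated with $U$, and the pair is independent of $r$. An example is facility location in which each customer visits her nearest open site and $r_i$ reflects the unit cost of service at site $i$.

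## 5. Lower Bounds

By (2) and Corollary 1, the expected gap on a $\sigma$-cube is at most $9\mathcal R$, where
$$\mathcal R=\min\Big\{1,\ \sqrt{\frac NK},\ \frac N{\sigma K}\Big\}.$$
The following two theorems, proved in Appendix D, show that this is the correct rate. In both, there are no constraints on assortments and $r$ is uniform on the cube.

**Theorem 4.** *There are absolute constants $c_1,K_0>0$ with the following property. For all $N\ge2$, $K\ge K_0$, and $\sigma\in(0,1]$, and for every tie-breaking rule, there are an MNL model and a $\sigma$-cube on which*
$$\mathbb E[v^*-J(\hat S)]\ge c_1\mathcal R.$$

**Theorem 5.** *There is an absolute constant $c_2>0$ with the following property. Let $N\ge2$, $K\ge1$, and $\sigma\in(0,1]$. For every possibly randomized method that maps $(r,U^1,\dots,U^K)$ to an assortment $S$, there are a random utility model and a $\sigma$-cube on which*
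$$\mathbb E[v^*-J(S)]\ge c_2\mathcal R.$$

Taking $\sigma$ small in Theorem 4 produces a fixed revenue vector with regret of order $\min\{1,\sqrt{N/K}\}$. Gumbel utilities alone therefore do not improve on (2). Theorem 5 shows that the SAA, with no regularization and no knowledge of $\sigma$, is minimax optimal at every scale.

**Remark 2.** Lemma 1 cannot be dispensed with. Suppose a customer offered $S\ni1$ buys product 1 with probability $1/2$, using an independent coin for each $S$, and never buys anything else. Without constraints, $\hat v$ is $r_1/K$ times the maximum of $2^{N-1}$ independent $\mathrm{Bin}(K,1/2)$ variables. For $N\ge2$, the bias then has order $r_1\min\{1,\sqrt{N/K}\}$ at every revenue vector.

## 6. Conclusion and Future Work

Under every random utility model, the SAA needs order $N/\varepsilon$ samples for typical revenues and at most order $N/\varepsilon^2$ for all revenues. Both rates are tight. The guarantees concern the number of samples and are additive relative to the largest possible revenue. They do not bound the time needed to solve the sampled problem. Three directions remain open.

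1. **Revenues determined by attributes.** In product line design, many margins may be functions of a few attribute costs, so Assumption 1 fails. Theorem 3 still applies. It would be useful to evaluate its bound in that setting.

2. **Relative guarantees.** When the optimal revenue is small, importance sampling may be needed. We do not know the optimal sample size for a multiplicative guarantee.

3. **Running time.** Inequality (3) shows that few sampled customers buy marginal products. An algorithm that identified these customers early might aggregate the others and solve a much smaller integer program.

## References

Adler, R. J., and J. E. Taylor (2007). *Random Fields and Geometry*. Springer.

Beier, R., and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4).

Bertsimas, D., and V. V. Mišić (2019). Exact first-choice product line optimization. *Oper. Res.* 67(3).

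Bousquet, O., and A. Elisseeff (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.

Broder, A. Z. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.

Chierichetti, F., R. Kumar, and A. Tomkins (2021). Light RUMs. *ICML*.

Farias, V. F., S. Jagabathula, and D. Shah (2010). Sparse choice models. arXiv:1011.4339.

Friedlander, M. P. (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Hu, Y., N. Kallus, and X. Mao (2022). Fast rates for contextual linear optimization. *Management Sci.* 68(6).

Kalai, A., and S. Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71(3).

Khalid, H., and B. Sturt (2025). Assortment optimization and the sample average approximation. arXiv:2510.00850.

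Kleywegt, A. J., A. Shapiro, and T. Homem-de-Mello (2002). The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* 12(2).

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Mak, W.-K., D. P. Morton, and R. K. Wood (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24.

Massart, P., and É. Nédélec (2006). Risk bounds for statistical learning. *Ann. Statist.* 34(5).

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7(1).

Nguyen, H. D., J. Westerhout, and X. Guo (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11.

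Spielman, D. A., and S.-H. Teng (2004). Smoothed analysis of algorithms. *J. ACM* 51(3).

Talluri, K., and G. van Ryzin (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Sci.* 50(1).

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* 32(1).

Yang, H., and M. Yuan (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

Zhang, J., Y. H. Lin, and G. Berbeglia (2024). Approximate resolution of stochastic choice-based discrete planning. arXiv:2409.12436.

## Appendix A. Proof of Corollary 1(b)

Let $\varphi$ be the standard normal density, and let $Z=\int_{-z}^z\varphi$. Since $z\ge1$, we have $Z\ge0.68$. For $|y|\le z$,
$$\varphi(y)=\varphi(z)+\int_y^zu\varphi(u)\,du\le\frac1{N\sqrt{2\pi}}+zZ\,\mathbb P(g_i\ge y).$$
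Dividing by $\sigma Z$ shows that Assumption 1 holds with $\alpha=1/(\sigma N)$ and $\beta=z/\sigma$.

Because $2\sigma z\le1$, we have $z/\sigma\ge4\log N\ge\log(2N+1)$. Theorem 1 therefore gives
$$\mathbb EG\le\frac{13Bz}{\sigma K}\le\frac{19B\sqrt{\log N}}{\sigma K}.\qquad∎$$

## Appendix B. Proofs of Theorem 2 and Corollary 2

### B.1. Proof of Theorem 2

Use the notation of Section 3.2 with $\gamma=\tfrac12$ and
$$F=K\Gamma=\max_{S\in\mathscr S}W(S)-\tfrac12Kv^*.$$
This function changes by at most one when a sample is replaced, and
$$F\le K(\hat J(\tilde S)-J(\tilde S))\le K.$$
Evaluating $\Gamma$ at $S^*$ shows that $\mathbb EF\ge0$. Thus $\psi(\lambda)=\log\mathbb Ee^{\lambda F}$ is nonnegative for $\lambda\ge0$, and $\psi'(\lambda)=\mathbb E_\lambda F$.

Substituting $\hat m=L+m/2$ into (5) gives $m\le4L+4Y$. Hence $\hat m+m\le7L+6Y$, and Lemma 2 yields
$$\psi'(\lambda)\le7\,\mathbb E_\lambda L+6\,\mathbb E_\lambda Y+\lambda K.\tag{8}$$

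*Bounding $\mathbb E_\lambda L$.* Under the tilted measure, condition on the samples and $r_{-i}$. Then $r_i$ has a density $\rho$ proportional to $e^{\lambda F}$ on an interval of length $\sigma$. This density is Lipschitz on the interval, and its minimum there is at most $1/\sigma$. Therefore
$$\sup\rho\le\frac1\sigma+\int|\rho'|=\frac1\sigma+\lambda\int|\partial_iF|\,\rho ,$$
where $\partial_i$ is the derivative in $r_i$. Almost everywhere,
$$\partial_iF=K\big(\hat p_i(\tilde S)-\tfrac12p_i(\tilde S)-\tfrac12p_i(S^*)\big),$$
so $\sum_i|\partial_iF|\le2K$. Apply Lemma 3(i), take tilted expectations, and sum over $i$. This gives
$$\mathbb E_\lambda L\le2N/\sigma+4\lambda K.$$

*Bounding $\mathbb E_\lambda Y$.* By Jensen's inequality and (4),
$$\mathbb E_\lambda[Y/2-\lambda F+\psi(\lambda)]\le\log\mathbb E_\lambda e^{Y/2-\lambda F+\psi(\lambda)}=\log\mathbb Ee^{Y/2}\le H.$$
Since $F\le K$ and $\psi(\lambda)\ge0$, we obtain $\mathbb E_\lambda Y\le2H+2\lambda K$.

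*Combining the bounds.* Substituting into (8) and using $H\le N\log3$ gives
$$\psi'(\lambda)\le14N/\sigma+12H+41\lambda K\le28N/\sigma+41\lambda K.$$
At $\lambda=0$ this is the claimed bound on $\mathbb E\Gamma$. Integrating gives
$$\psi(\lambda)\le28\lambda N/\sigma+41\lambda^2K/2.$$
Markov's inequality with $\lambda=t/41$ proves the tail bound. The same calculation applies to $\mathbb E[\Gamma\mid r]$, because $\mathbb Ee^{\lambda\mathbb E[F\mid r]}\le\mathbb Ee^{\lambda F}$. ∎

### B.2. Proof of Corollary 2

Let $\ell=\log(2/\delta)$. By Theorem 2, with probability at least $1-\delta/2$,
$$\Gamma\le28N/(\sigma K)+\sqrt{82\ell/K}.$$
By Hoeffding's inequality conditional on $r$, with probability at least $1-\delta/2$,
$$v^*-\hat v\le J(S^*)-\hat J(S^*)\le\sqrt{\ell/(2K)}.$$
Inequality (6) implies
$$\max\{v^*,\hat v\}-J(S)\le2(\hat v-\hat J(S))+2\Gamma+2(v^*-\hat v)_+ .$$
The first claim follows because $2\sqrt{82}+\sqrt2<20$. The second follows from (7), the last sentence of Theorem 2, and $2\sqrt{82}<19$. ∎

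## Appendix C. Proof of Theorem 3

We use the Sudakov–Fernique inequality (Adler and Taylor 2007, Theorem 2.2.3). It states that if finite Gaussian vectors $X$ and $X'$ have equal means and $\operatorname{Var}(X_S-X_T)\le\operatorname{Var}(X'_S-X'_T)$ for all indices $S,T$, then $\mathbb E\max_SX_S\le\mathbb E\max_SX'_S$.

### C.1. Bounding the Disagreement Probability

Let $d(S,T)=\mathbb P(c(S,U)\ne c(T,U))$, and let $\hat d$ be its empirical version. By Lemma 1,
$$d(S,T)=\sum_{i\in S\triangle T}p_i(S\cup T).$$
Consider $i\in S\triangle T$. It belongs to exactly one of $S\triangle S_0$ and $T\triangle S_0$, say the first. Then
$$(a_i(S)-a_i(T))^2=p_i(S\cup\{i\})\ge p_i(S\cup T).$$
Consequently,
$$d(S,T)\le\|a(S)-a(T)\|_2^2.\tag{9}$$

Let $V=K\max_{S,T\in\mathscr S}(\hat d(S,T)-2d(S,T))$, which is nonnegative. A disagreement event is determined by the pair $(S\cup T,S\triangle T)$, so there are at most $3^N$ such events. Each binomial count $X=K\hat d(S,T)$ satisfies
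$$\mathbb Ee^{X-2\mathbb EX}\le e^{(e-3)\mathbb EX}\le1.$$
Hence $\mathbb Ee^V\le3^N$ and $\mathbb EV\le N\log3$.

### C.2. Gaussian Comparison

Put $b(S)=(J(S)-v^*)/2$, so that $\Gamma=\max_S\{b(S)+\hat J(S)-J(S)\}$. Introduce a second independent sample and independent random signs $\epsilon_k$. Symmetrization, with $b$ split equally between the two samples, gives
$$\mathbb E\Gamma\le\mathbb E\max_S\Big\{b(S)+\frac2K\sum_k\epsilon_kf(S,U^k)\Big\}.$$
Let $\zeta_k$ be independent standard normal variables. Then $\zeta_k$ has the distribution of $\epsilon_k|\zeta_k|$, and $\mathbb E|\zeta_k|=\sqrt{2/\pi}$. Jensen's inequality therefore gives $\mathbb E\Gamma\le\mathbb E\max_SX_S$, where
$$X_S=b(S)+\frac{\sqrt{2\pi}}K\sum_k\zeta_kf(S,U^k).$$

Condition on the samples. By (9),
$$\operatorname{Var}(X_S-X_T)\le\frac{2\pi}K\hat d(S,T)\le\frac{4\pi}K\|a(S)-a(T)\|_2^2+\frac{2\pi V}{K^2}.$$
For $S\ne T$, the right side equals $\operatorname{Var}(X'_S-X'_T)$ for
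$$X'_S=b(S)+\sqrt{\frac{4\pi}K}\sum_ig_ia_i(S)+\frac{\sqrt{\pi V}}K\,\eta_S,$$
where the $\eta_S$ are further independent standard normal variables.

Apply the Sudakov–Fernique inequality. Using $\mathbb E\max_S\eta_S\le\sqrt{2N\log2}$ and $\mathbb E\sqrt V\le\sqrt{N\log3}$, we obtain
$$2\,\mathbb E\Gamma\le\mathcal G\big(4\sqrt{\pi/K}\big)+2\sqrt{2\pi\log2\log3}\;\frac NK .$$
The last constant is less than 5. The function $\mathcal G$ is convex, nonnegative, and zero at the origin, so it is nondecreasing for $\tau\ge0$. Since $4\sqrt\pi<8$, the theorem follows from (7). ∎

## Appendix D. Proofs of the Lower Bounds

Write $\kappa=\min\{1,N/K\}$, so that $\mathcal R=\min\{\sqrt\kappa,\kappa/\sigma\}$.

### D.1. Proof of Theorem 4

Let $K_0=20000$, $n=\min\{N-1,\lfloor K/K_0\rfloor\}$, and $\mu=K/n$. Then $\mu\ge K_0$ and $1/\mu\ge\kappa/(2K_0)$. Consider the following instance:

- Product $N$ has weight $1$ and revenue uniform on $[1-\sigma,1]$.
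- Products $1,\dots,n$ have weight $1/n$, and any remaining products have weight $1/N$.
- All products other than $N$ have revenue uniform on $I=[(1-\sigma)/2,(1+\sigma)/2]$.

The total weight $\Lambda$, including the no-purchase option, lies in $[3,4]$.

*The true threshold.* Fix $i\le n$, and let $R_i$ be the optimal expected revenue without product $i$. It depends only on $r_{-i}$ and solves
$$R_i=\sum_{j\ne i}w_j(r_j-R_i)_+.$$
If $r_i\le R_i$, then $v^*=R_i$. If $r_i>R_i$, then (1) and $v^*\ge R_i$ give $v^*\le R_i+(r_i-v^*)_+$. This forces $r_i>v^*$ and $r_i-R_i\le2(r_i-v^*)$.

Thus $i\in S^*$ exactly when $r_i>R_i$, and $|r_i-v^*|\ge|r_i-R_i|/2$. By (1),
$$v^*-J(\hat S)\ge\frac1{8n}\sum_{i\le n}|r_i-R_i|\;\mathbb I\{i\in\hat S\triangle S^*\}.\tag{10}$$

Condition on $r_{-i}$ with $r_N\ge1-\sigma/2$, an event of probability $1/2$. Offering product $N$ alone shows that $R_i\ge1/2-\sigma/4\ge1/4$. At $y=1/2+\sigma/4$,
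$$\sum_{j\ne i}w_j(r_j-y)_+\le(1/2-\sigma/4)+2(\sigma/4)=y,$$
so $R_i\le y$. Hence $[R_i-\sigma/4,R_i+\sigma/4]\subseteq I$.

*The sampled threshold.* Evaluate the sampled problem at $r_i=x$, and let
$$D(x)=K\max_{S\ni i}\hat J(S)-K\max_{S\not\ni i}\hat J(S).$$
The SAA includes $i$ if $D(r_i)>0$ and excludes it if $D(r_i)<0$. The function $D$ is Lipschitz with constant $Q$, the number of samples that prefer $i$ to $0$. Since $\mathbb EQ\le\mu$, we have $\mathbb P(Q>4\mu)\le1/4$.

Call a sample *simple* if its ranking begins with $0$, or begins with $i$ followed by $0$. These two cases have probabilities $1/\Lambda$ and $w_i/(\Lambda(\Lambda-w_i))$. Their sum is $1/(\Lambda-w_i)\ge1/4$. By Chebyshev's inequality, the number $M$ of simple samples satisfies
$$\mathbb P(M<K/8)\le16/K\le1/8.$$

Condition on which samples are simple and on all the other samples. The number $X$ of simple samples that begin with $i$ is $\mathrm{Bin}(M,w_i/\Lambda)$, and $D(R_i)$ equals $R_iX$ plus a constant. If $M\ge K/8$, then
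$$\operatorname{Var}X\ge\frac K8\cdot\frac1{4n}\cdot\frac23=\frac\mu{48}.$$
Every atom of a binomial variable with variance $s^2$ has probability at most $1/s$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2s^2u^2/\pi^2}$ for $|u|\le\pi$.

Let $t=\sqrt\mu/900$. Because $R_i\ge1/4$, the event $|D(R_i)|\le t$ confines $X$ to at most $8t+1$ values. When $M\ge K/8$, its conditional probability is therefore at most $7(8t+1)/\sqrt\mu\le1/8$.

Altogether, with probability at least $1/2$ we have both $|D(R_i)|>t$ and $Q\le4\mu$. In that event, $D$ has a constant nonzero sign on $[R_i-\omega,R_i+\omega]$, where
$$\omega=\min\{\sigma/4,\ 1/(3600\sqrt\mu)\}.$$
The SAA then misclassifies $i$ for all $r_i$ in one of the intervals $(R_i-\omega,R_i)$ and $(R_i,R_i+\omega)$.

*The regret.* The events above do not involve $r_i$, which is uniform on $I$. Each summand in (10) thus has expectation at least $\tfrac14\cdot\omega^2/(2\sigma)$. Hence
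$$\mathbb E[v^*-J(\hat S)]\ge\frac{\omega^2}{64\sigma}\ge c'\min\{\sigma,\kappa/\sigma\}$$
for an absolute constant $c'>0$. This proves the theorem when $\sigma\ge\sqrt\kappa$.

If $\sigma<\sqrt\kappa$, apply the construction with side $\sigma'=\sigma\lfloor\sqrt\kappa/\sigma\rfloor\in[\sqrt\kappa/2,\sqrt\kappa]$. The expected regret on that cube is at least $c'\sqrt\kappa/2$. The cube is tiled by $\sigma$-cubes, and at least one of them has expected regret this large. ∎

### D.2. Proof of Theorem 5

We use Assouad's method. Let $n=\lfloor N/2\rfloor$ and $\Delta=\tfrac18\min\{1,\sqrt{n/K}\}$. Pair each product $j\le n$ with $j'=n+j$.

For $s\in\{-1,1\}^n$, define a random utility model as follows. A customer draws $j\in[n]$ uniformly. With probability $q_j=\tfrac12+s_j\Delta$, her ranking begins $(j,j',0)$. Otherwise it begins $(j,0)$. The remaining products follow in index order, and each utility is the negative of the rank.

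Let $r_j$ be uniform on $[(1-\sigma)/2,(1+\sigma)/2]$, and let all other revenues be uniform on $[1-\sigma,1]$.

The expected revenue separates over pairs. Pair $j$ contributes $r_j/n$ if $j$ is offered, $q_jr_{j'}/n$ if only $j'$ is offered, and zero otherwise. Consider the event
$$\mathcal E_j=\big\{r_{j'}\ge\tfrac12\ \text{ and }\ 0\le r_j-\tfrac12r_{j'}\le\min\{\Delta/4,\sigma/2\}\big\}.$$
Its probability is at least $\tfrac12\min\{\Delta/(4\sigma),\tfrac12\}$. On $\mathcal E_j$, offering $j$ when $s_j=1$ loses at least $\Delta/(4n)$. Withholding $j$ when $s_j=-1$ also loses at least $\Delta/(4n)$.

Flipping $s_j$ changes the distribution of the $K$ samples by a Kullback–Leibler divergence of
$$\frac Kn\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{32K\Delta^2}{3n}\le\frac16 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Now draw $s$ uniformly and independently of $r$. For each $r\in\mathcal E_j$, any method makes the wrong decision about $j$ with probability at least $1/4$. Summing over pairs, the regret averaged over $s$ is at least
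$$\frac\Delta4\cdot\frac14\cdot\frac12\min\Big\{\frac\Delta{4\sigma},\frac12\Big\}=\frac1{128}\min\Big\{\frac{\Delta^2}\sigma,\,2\Delta\Big\}.$$
Since $n\ge N/3$, we have $\Delta\ge\sqrt{\kappa/3}/8$. The last display is therefore at least $c_2\mathcal R$ for an absolute constant $c_2>0$. Some $s$ attains at least the average, which completes the proof. ∎
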